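# Inexact adaptive proximal gradient algorithms for nonconvex composite optimization with and without the Quacavex assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoai, Hao and Yao obtained the rate $O(1/\sqrt K)$ for an inexact proximal gradient method with secant stepsizes, applied to $f+g$ with $g$ convex, $\nabla f$ Lipschitz and $f$ Quacavex. We add one test to their stepsize rule. It sums gradient information around a closed polygon of iterates, uses no function values or extra gradients, and leaves the iterates unchanged when $f$ is Quacavex. Without the Quacavex assumption, every cluster point is then stationary, and the best residual is $o(1/\sqrt K)$ unless the iterates tend to infinity in norm. This exception is unavoidable for rules of this kind. For bounded iterates we give an explicit complexity bound of an order previously obtained with function values and exact proximal steps. We also prove that a Quacavex function with Lipschitz gradient is convex, is concave, or has its graph in a quadric. Consequently, if $f$ is Quacavex but not concave and $g$ is semialgebraic, every bounded sequence of the original method converges, and its best residual is $o(1/K)$.

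**Keywords** inexact proximal gradient algorithms · adaptive stepsize · nonconvex optimization · cyclic monotonicity · Quacavex functions

**Mathematics Subject Classification (2010)** 90C26 · 90C30 · 65K05

## 1 Introduction

Let $\mathbb E$ be a finite-dimensional Euclidean space. We study the problem
$$\min_{x\in\mathbb E}\ F(x):=f(x)+g(x) \tag{P}$$
under the following standing hypotheses.

**Assumption 1**

- (A1) $g:\mathbb E\to(-\infty,+\infty]$ is proper, closed and convex.
- (A2) $f:\mathbb E\to(-\infty,+\infty]$ is closed and is differentiable on $\operatorname{int}\operatorname{dom}f\supset\operatorname{dom}g$. Its gradient is $L_f$-Lipschitz on $\operatorname{dom}g$, with $L_f>0$.
- (A3) Problem (P) has an optimal solution.

The proximal gradient step $x^{k+1}=\operatorname{prox}_{t_kg}(x^k-t_k\nabla f(x^k))$ meets two practical obstacles: $L_f$ may be unknown, and the proximal map may have no closed form. The algorithms NIPG$\ell$, $\ell=1,2$, of Hoai, Hao and Yao [8] address both. They accept relative errors in the style of [2]. Following [9], which builds on [13], they choose $t_k$ from one of the secant quantities
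$$A_1(x,y)=|\langle\nabla f(x)-\nabla f(y),x-y\rangle|,\qquad A_2(x,y)=\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.$$
Their nonconvex analysis needs a further hypothesis.

**Assumption 2** $f$ is *Quacavex*: for all $u,v\in\operatorname{dom}g$, the function $h_{uv}(s)=\langle\nabla f(u+s(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$.

Under Assumptions 1 and 2, the main theorem [8, Theorem 4.1] gives eventual descent, square summable steps, stationary cluster points, and a best residual of order $1/\sqrt K$. The rate starts at an index that is not quantified, a limitation already noted for [9] in [17].

Assumption 2 can be avoided by evaluating $f$, as in [11,17,18]. In particular, let $f$ be $\rho$-weakly convex on a convex compact set of diameter $D$. With exact projections and function values, Lan, Li and Xu [11] obtain the complexity $O(L_fD/\eta+L_f\rho D^2/\eta^2)$ plus a logarithmic term. The accelerated methods of [10,12] depend better on $L_f$, but use nested loops and line searches. AdaGrad-type methods [6,16] reach the order $\eta^{-2}$ without function values. However, their stepsizes shrink with the accumulated residuals, whether or not any curvature has been observed.

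We improve [8, Theorem 4.1] in three ways.

- **Assumption 2 is removed.** We add a *polygon test* to NIPG$\ell$. The method remains deterministic and uses one gradient and one inexact proximal step per iteration. Its stepsizes stay above a fixed multiple of $1/\Lambda$, where $\Lambda=\max\{L_f,1/t_0\}$. All cluster points are stationary, and the rate is $o(1/\sqrt K)$ unless $\|x^k\|\to\infty$. Under Assumption 2 the iterates are those of NIPG$\ell$, and this exception is not needed.
- **The complexity is explicit from the first iteration.** If the iterates lie in a set of diameter $D$, the number of all $k$ with $\|x^{k+1}-x^k\|/t_k>\eta$ is
$$O\Big(\frac{\Lambda D}{\eta}+\frac{\Lambda\rho D^2}{\eta^2}+1+\log(t_0\Lambda)\Big).$$
The constant depends only on the algorithm's parameters other than $t_0$. To our knowledge, the order in [11] had not been attained without function values.
- **The rate under Assumption 2 is improved.** We show that a Quacavex $f$ is convex, is concave, or satisfies a quadratic equation. If $f$ is not concave and $g$ is semialgebraic, bounded sequences of the unmodified NIPG$\ell$ therefore converge, with best residual $o(1/K)$.

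The polygon test is a quantitative form of Rockafellar's cyclic monotonicity [14]. The structure theorem rests on the classical argument that doubly ruled surfaces are quadrics [7]. Buekenhout's theorem on quadratic sets [5] is a projective analogue.

Section 2 collects tools and Section 3 states the algorithm. Section 4 proves the main theorem, and Section 5 treats Quacavex functions. Section 6 gives two counterexamples, and Section 7 concludes.

## 2 Preliminaries

**Definition 2.1** For $\varepsilon\ge0$ and $x\in\operatorname{dom}g$, let
$$\partial_\varepsilon g(x)=\{u: g(y)\ge g(x)+\langle u,y-x\rangle-\varepsilon\ \text{ for all }y\}.$$
As in [8], $x$ is *$\eta$-stationary* if $w\in\nabla f(x)+\partial_\varepsilon g(x)$ for some pair with $\max\{\|w\|,\varepsilon\}\le\eta$. It is *stationary* if this holds with $\eta=0$.

Since $g$ is closed, $u^j\in\partial_{\varepsilon_j}g(x^j)$ and $(x^j,u^j,\varepsilon_j)\to(x,u,0)$ imply $x\in\operatorname{dom}g$ and $u\in\partial g(x)$. We also use two known results.

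**Lemma 2.1 (Quasi-Fejér convergence, see [1])** Let $Z\neq\emptyset$. Suppose that for each $z\in Z$ there are summable $\delta_k\ge0$ with $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\delta_k$. Then $\{x^k\}$ is bounded, and it converges if one of its cluster points lies in $Z$.

**Lemma 2.2 (Kurdyka–Łojasiewicz inequality [3, Theorem 3 and Lemma 6])** Let $\Phi$ be proper, closed and semialgebraic, with constant finite value $\bar\Phi$ on a compact set $Z$. There are $\delta>0$ and a continuous concave $\varphi:[0,\delta)\to[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\delta)$, such that
$$\varphi'(\Phi(z)-\bar\Phi)\,\|\xi\|\ge1$$
whenever $\operatorname{dist}(z,Z)<\delta$, $\bar\Phi<\Phi(z)<\bar\Phi+\delta$, and $\xi$ is a limiting subgradient of $\Phi$ at $z$.

**Definition 2.2** For $x,y\in\operatorname{dom}g$, put
$$U(x,y)=\max\{\langle\nabla f(x),y-x\rangle,\ \langle\nabla f(y),y-x\rangle\}.$$
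Let $\rho$ and $\mu$ be the least nonnegative constants such that, on $\operatorname{dom}g$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge-\rho\|x-y\|^2,\qquad f(y)-f(x)\le U(x,y)+\mu\|y-x\|^2. \tag{1}$$

**Lemma 2.3** We have $2\mu\le\rho\le L_f$, and $\mu=0$ under Assumption 2. Every closed polygon $y^0,y^1,\dots,y^N=y^0$ in $\operatorname{dom}g$ satisfies
$$\sum_{i<N}U(y^i,y^{i+1})\ge-\mu\sum_{i<N}\|y^{i+1}-y^i\|^2. \tag{2}$$

*Proof* Clearly $\rho\le L_f$. We have $f(y)-f(x)=\int_0^1h_{xy}(s)\,ds$ and $h_{xy}(s)\le h_{xy}(1)+\rho(1-s)\|y-x\|^2$, so $\mu\le\rho/2$. Under Assumption 2, $h_{xy}(s)\le\max\{h_{xy}(0),h_{xy}(1)\}=U(x,y)$, so $\mu=0$. Summing the second inequality of (1) around the polygon gives (2). ∎

Thus a closed polygon gives a lower estimate of $\mu$ from gradients alone, just as a secant gives one of $L_f$.

## 3 Inexact adaptive proximal gradient algorithms with a polygon test

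Write $d^k=x^{k+1}-x^k$ and $r_k=\|d^k\|/t_k$. We use a relative error criterion of the type introduced in [15].

**Definition 3.1** The pair $(x^{k+1},\varepsilon_k)$ is a *$\kappa$-inexact step* from $x^k$ if
$$-\frac{d^k}{t_k}-\nabla f(x^k)\in\partial_{\varepsilon_k}g(x^{k+1}),\qquad 0\le\varepsilon_k\le\kappa t_kr_k^2. \tag{3}$$

The exact step satisfies (3) with $\varepsilon_k=0$. The steps of [8] also qualify.

**Lemma 3.1** Let $\theta_1>1$, $\theta_2\ge1$ and $\tau\in[0,\frac12)$. Suppose that $x^{k+1}=\tilde x-v$, where, as in [8],
$$v\in t_k\nabla f(x^k)+t_k\partial_\varepsilon g(\tilde x)+\tilde x-x^k,$$
$$g(\tilde x-v)-g(\tilde x)-\langle\nabla f(x^k),v\rangle+\frac{\theta_1}{t_k}\|v\|^2+(1+\theta_2)\varepsilon\le\frac{\tau}{t_k}\|x^k-\tilde x\|^2.$$
Then (3) holds for some $\varepsilon_k$ with $\kappa=(1+2\tau)/4<\frac12$. Moreover, $\|v\|\le3\|d^k\|$ and $\varepsilon\le\kappa t_kr_k^2$.

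*Proof* The inclusion says that $u:=-d^k/t_k-\nabla f(x^k)\in\partial_\varepsilon g(\tilde x)$. By Definition 2.1, $u\in\partial_{\varepsilon_k}g(x^{k+1})$ with
$$\varepsilon_k=\varepsilon+g(x^{k+1})-g(\tilde x)+\langle u,v\rangle\ge0.$$
Since $\tilde x-x^k=d^k+v$, the error condition yields
$$0\le t_k(\varepsilon_k+\theta_2\varepsilon)\le\tau\|d^k\|^2-(1-2\tau)\langle d^k,v\rangle-(\theta_1-\tau)\|v\|^2.$$
Maximizing over $v$ and using $\theta_1-\tau\ge1-2\tau$ bounds the right side by $\kappa\|d^k\|^2$. The right side is also at most $\frac12\|d^k\|^2+\|d^k\|\|v\|-\frac12\|v\|^2$, which forces $\|v\|\le3\|d^k\|$. ∎

---

**Algorithm 3.1** (NIPG$\ell$ with a polygon test, $\ell=1,2$)

**Step 0.** Choose $x^0\in\operatorname{dom}g$, $t_0>0$, $\kappa\ge0$ and $0<c_1<c_0$ with $a:=1-\kappa-c_0>0$. Choose $\gamma_k\ge0$ with $\Gamma:=\sum_k\gamma_k<\infty$. Set $k=p=0$ and $S=T=0$.

**Step 1.** Compute a $\kappa$-inexact step $(x^{k+1},\varepsilon_k)$. If $x^{k+1}=x^k$, stop.

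**Step 2.** Add $U(x^k,x^{k+1})$ to $S$ and $\|d^k\|^2$ to $T$. Compute
$$M_k=-\frac{S+U(x^{k+1},x^p)}{T+\|x^{k+1}-x^p\|^2},\qquad L_k=\max\Big\{\frac{A_\ell(x^k,x^{k+1})}{\|d^k\|^2},\ \frac{2c_0}{a}M_k\Big\}.$$

**Step 3.** If $L_k>c_0/t_k$, set $t_{k+1}=c_1/L_k$, $p=k+1$ and $S=T=0$. Otherwise choose any $t_{k+1}\in[t_k,(1+\gamma_k)t_k]$. Increase $k$ by one and go to Step 1.

---

**Remark 3.1** (i) The test stores $x^p$, $\nabla f(x^p)$ and two scalars. The gradient at $x^{k+1}$ is reused in the next iteration.

(ii) Applying (2) to $x^p,\dots,x^{k+1},x^p$ gives $M_k\le\mu$. Under Assumption 2, therefore, $M_k\le0$ and Step 3 uses only the secant test of [8]. That paper takes $c_0\le\frac12$, so Lemma 3.1 gives $a>0$. Hence, under Assumption 2, *every run of NIPG$\ell$ is a run of Algorithm 3.1*. By Lemma 3.1, bounds on $\|d^k\|$ also control the auxiliary points and residuals used in [8].

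(iii) If the algorithm stops, $x^k$ is stationary. We assume from now on that it does not stop.

By (3), the vector $w^k:=-d^k/t_k+\nabla f(x^{k+1})-\nabla f(x^k)$ satisfies
$$w^k\in\nabla f(x^{k+1})+\partial_{\varepsilon_k}g(x^{k+1}),\qquad\|w^k\|\le(1+L_ft_k)r_k. \tag{4}$$

## 4 The convergence of Algorithm 3.1 for the nonconvex case of (P)

Only Assumption 1 is in force in this section. Call iteration $k$ a *contraction* if $L_k>c_0/t_k$, and *regular* otherwise. The successive values of $p$ are the *anchors*. The *phase* of an anchor consists of the regular iterations from that anchor up to the next contraction, and may be empty. Within a phase, $t_k$ is nondecreasing. Put
$$\vartheta=\frac{c_1}{c_0},\qquad t_{\min}=\min\Big\{t_0,\frac{ac_1}{L_f}\Big\},\qquad C_0=1+\frac{1+\Gamma}{1-\vartheta}.$$

**Lemma 4.1** We have $t_{\min}\le t_k\le t_0e^\Gamma$ and $t_k\to t^*>0$. The number $m$ of contractions and the anchors $p_0,\dots,p_m$ satisfy
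$$m\le\frac{\Gamma+\ln(t_0/t_{\min})}{\ln(1/\vartheta)},\qquad\sum_{j=0}^m\frac1{t_{p_j}}\le\frac{C_0}{t_{\min}}. \tag{5}$$

*Proof* Since $M_k\le\mu\le L_f/2$, we have $L_k\le L_f/a$. A contraction thus gives $ac_1/L_f\le t_{k+1}<\vartheta t_k$. The regular iterations together enlarge the stepsize by a factor of at most $e^\Gamma$. This proves the bounds on $t_k$ and $m$. In the last phase $t_k$ is nondecreasing and bounded, so it converges.

Next, $t_{\min}\le t_{p_m}\le e^\Gamma\vartheta^{m-j}t_{p_j}$. Hence $t_{\min}/t_{p_j}\le\min\{1,e^\Gamma\vartheta^{m-j}\}$. Finally,
$$\sum_{i\ge0}\min\{1,e^\Gamma\vartheta^i\}\le\Big\lceil\frac{\Gamma}{\ln(1/\vartheta)}\Big\rceil+\frac1{1-\vartheta}\le C_0.\qquad∎$$

**Lemma 4.2** If $k$ is regular, then for every $z\in\operatorname{dom}g$,
$$U(x^k,x^{k+1})+g(x^{k+1})-g(z)\le-at_kr_k^2+\Big\langle\frac{d^k}{t_k}+\nabla f(x^k),\,z-x^k\Big\rangle. \tag{6}$$
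In particular,
$$F(x^{k+1})\le F(x^k)-\Big(\frac a{t_k}-\mu\Big)\|d^k\|^2. \tag{7}$$

*Proof* Writing $z-x^{k+1}=(z-x^k)-d^k$ in (3), we obtain
$$\langle\nabla f(x^k),d^k\rangle+g(x^{k+1})-g(z)\le-(1-\kappa)t_kr_k^2+\Big\langle\frac{d^k}{t_k}+\nabla f(x^k),\,z-x^k\Big\rangle.$$
Regularity gives $U(x^k,x^{k+1})-\langle\nabla f(x^k),d^k\rangle\le A_\ell(x^k,x^{k+1})\le c_0t_kr_k^2$, and (6) follows. For (7), take $z=x^k$ and use (1). ∎

Inequality (7) gives no descent when $\mu t_k\ge a$. The next lemma replaces it by an inequality that involves no function values.

**Lemma 4.3** Let the iterations $p,\dots,k$ be regular, and put $R=\|x^{k+1}-x^p\|$. Then
$$\frac a2\sum_{i=p}^kt_ir_i^2\le r_pR+(\rho+\sigma)R^2 \tag{8}$$
in each of the following cases:

- (a) $p$ is an anchor and $\sigma=a/(2t_k)$;
- (b) $\mu t_k\le a/2$ and $\sigma=\mu$.

*Proof* Let $y=x^{k+1}$ and $W=\sum_{i=p}^kU(x^i,x^{i+1})+U(y,x^p)$. Since $t_i\le t_k$ for $p\le i\le k$, in both cases
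$$W\ge-\frac a2\sum_{i=p}^kt_ir_i^2-\sigma R^2. \tag{9}$$
In case (a) this follows from $M_k\le a/(2t_k)$, which holds because $k$ is regular. In case (b) it follows from (2).

Now sum (6), taking $z=y$ for the index $p$ and $z=x^i$ for each $i$ with $p<i\le k$. All values of $g$ cancel, leaving
$$\sum_{i=p}^kU(x^i,x^{i+1})\le-a\sum_{i=p}^kt_ir_i^2+\Big\langle\frac{d^p}{t_p}+\nabla f(x^p),\,y-x^p\Big\rangle.$$
By (1), $U(y,x^p)\le\langle\nabla f(x^p),x^p-y\rangle+\rho R^2$. Therefore $W\le-a\sum_it_ir_i^2+r_pR+\rho R^2$. Comparing with (9) proves (8). ∎

**Lemma 4.4** Let $I$ be a set of consecutive regular iterations with $t_k\ge t>0$ and $\mu t_k\le a/2$ for all $k\in I$. Suppose that the points $x^k,x^{k+1}$, $k\in I$, lie in a set of diameter $D$. Then, for $\eta>0$,
$$\#\{k\in I:r_k>\eta\}\le\frac1{at}\Big(\frac{8D}\eta+\frac{4\rho D^2}{\eta^2}\Big).$$

*Proof* Take any $N\ge1$ indices in $I$ with $r_k\in(s,2s]$. Apply Lemma 4.3(b) from the first of them to the last. Since $\mu\le\rho/2$, we get $\frac a2Nts^2\le2sD+\frac32\rho D^2$. Thus $N\le(4D/s+3\rho D^2/s^2)/(at)$. Sum over $s=2^j\eta$, $j\ge0$. ∎

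We can now state the main result.

**Theorem 4.1** Under Assumption 1, Algorithm 3.1 has the following properties.

(i) Suppose that $\{x^k\}$ has a cluster point, or that $\mu t^*<a$. The latter always holds under Assumption 2. Then $\sum_k\|d^k\|^2<\infty$ and $\{F(x^k)\}$ converges. Moreover, there are $i_K\in[K,2K)$ with
$$\|w^{i_K}\|=o(1/\sqrt K),\qquad\varepsilon_{i_K}=o(1/K).$$

(ii) Every cluster point of $\{x^k\}$ is stationary.

(iii) Suppose that $\mu t^*<a$, or that $\{x^k\}$ is bounded and $f$ is $C^2$ on $\operatorname{int}\operatorname{dom}f$. Then there is $c>0$ such that
$$F(x^k)-F(x^{k+1})\ge c\|d^k\|^2\quad\text{for all large }k. \tag{10}$$

(iv) Suppose that the iterates lie in a set of diameter $D$, and let $\eta>0$. Apart from the $m$ contractions bounded in (5), the number of iterations with $r_k>\eta$ is at most
$$\frac{C_0}{t_{\min}}\Big(\frac{8D}{a\eta}+\frac{9\rho D^2}{a^2\eta^2}\Big). \tag{11}$$

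*Proof* (i) Let $p$ be the last anchor, so that $t_k\le t^*$ for $k\ge p$. If $\mu t^*<a$, then (7) gives (10), and $\sum_k\|d^k\|^2<\infty$ because $F$ is bounded below.

If there is a cluster point, then $\|x^{k+1}-x^p\|\le R$ for some $R$ and infinitely many $k$. For these $k$, Lemma 4.3(a) gives
$$\frac a{2t^*}\sum_{i=p}^k\|d^i\|^2\le r_pR+\Big(\rho+\frac a{2t_{\min}}\Big)R^2.$$
So the series converges in this case too.

By (7), the sequence $F(x^k)+\mu\sum_{i\ge k}\|d^i\|^2$ is nonincreasing for $k\ge p$. It is bounded below, so $F(x^k)$ converges. Let $i_K$ minimize $\|d^i\|$ over $[K,2K)$. Then $K\|d^{i_K}\|^2\to0$, and (3), (4) and Lemma 4.1 give the rates.

(ii) Let $x^{k_j+1}\to\bar x$. By (i), $w^k\to0$ and $\varepsilon_k\to0$. The vectors $\nabla f(x^{k_j+1})$ form a Cauchy sequence, with limit $\zeta$ say. Passing to the limit in (4) gives $\bar x\in\operatorname{dom}g$ and $-\zeta\in\partial g(\bar x)$. By (A2), $\zeta=\nabla f(\bar x)$.

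(iii) The first case was treated in (i). In the second, the closure of the iterates is a compact subset of $\operatorname{dom}g$ by (ii), and $d^k\to0$ by (i). The Hessian is uniformly continuous near this set. So $h_{x^kx^{k+1}}$ differs from its linear interpolant on $[0,1]$ by $o(\|d^k\|^2)$, uniformly. Hence
$$f(x^{k+1})-f(x^k)\le U(x^k,x^{k+1})+o(\|d^k\|^2).$$
Together with (6) at $z=x^k$, this gives (10).

(iv) Fix a phase with anchor $p$. Split it into an initial part $I$, where $\mu t_k\le a/2$, and the remainder $J$. Lemma 4.4 applies to $I$ with $t=t_p$.

For $k\in J$ we have $a/(2t_k)<\mu\le\rho/2$, so $1/t_k\le\min\{\rho/a,1/t_p\}$. Also $r_p\le D/t_p$. Lemma 4.3(a) therefore yields
$$\sum_{k\in J}r_k^2\le\min\Big\{\frac\rho a,\frac1{t_p}\Big\}\cdot\frac2a\Big(\frac{D^2}{t_p}+\frac32\rho D^2\Big)\le\frac{5\rho D^2}{a^2t_p}.$$
The whole phase thus has at most
$$\frac1{t_p}\Big(\frac{8D}{a\eta}+\frac{9\rho D^2}{a^2\eta^2}\Big)$$
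indices with $r_k>\eta$. Summing over the phases with (5) gives (11). ∎

**Remark 4.1** (i) Bound (11) also counts iterates that are not approximately stationary in the sense of Definition 2.1. For regular $k$ and $\ell=2$, we have $\|w^k\|\le2r_k$ and $\varepsilon_k\le Dr_k$. So $x^{k+1}$ is $\eta$-stationary once $r_k\le\eta/\max\{2,D\}$. For $\ell=1$, replace $2$ by $1+L_ft_0e^\Gamma$.

(ii) The iterates are bounded if $\operatorname{dom}g$ is bounded. They are also bounded if $\kappa\le\frac12$, $\nabla f$ is bounded on $\operatorname{dom}g$, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Indeed, (3) then gives
$$\|x^{k+1}-x^0\|^2\le\|x^k-x^0\|^2-2t_k\big[g(x^{k+1})-g(x^0)+\langle\nabla f(x^k),x^{k+1}-x^0\rangle\big],$$
and the bracket is nonnegative when $x^{k+1}$ lies outside a fixed ball.

## 5 The convergence of Algorithm 3.1 for the Quacavex case of (P)

We now impose Assumption 2, so the results of this section apply to the unmodified NIPG$\ell$. The examples listed in [8] are convex functions, concave functions, quadratics, and quadratics divided by affine functions. We first show that this list is close to complete.

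**Theorem 5.1** Under Assumptions 1 and 2, suppose that $f$ is neither convex nor concave on $\operatorname{dom}g$. Then there are a point $\bar x\in\operatorname{ri}\operatorname{dom}g$, an indefinite quadratic form $q$, a linear form $\lambda$ and a number $\nu$ such that the function $\tilde f(x)=f(\bar x+x)-f(\bar x)-\langle\nabla f(\bar x),x\rangle$ satisfies
$$\tilde f(x)\big(1-\lambda(x)-\nu\tilde f(x)\big)=q(x)\quad\text{whenever }\bar x+x\in\operatorname{dom}g. \tag{12}$$

*Proof* We work in the affine hull of $\operatorname{dom}g$, identified with $\mathbb R^n$, and put $\Omega=\operatorname{ri}\operatorname{dom}g$. By continuity, $f$ is neither convex nor concave on $\Omega$, and it suffices to prove (12) there.

*Step 1: chords.* Since $h_{vu}(1-s)=-h_{uv}(s)$, both $h_{uv}$ and $-h_{uv}$ are quasiconvex. Hence $h_{uv}$ is monotone. So $f$ is convex or concave on each *chord*, that is, on each intersection of a line with $\Omega$.

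Call a chord *positive* if $f$ is not concave on it, *negative* if $f$ is not convex on it, and *flat* if $f$ is affine on it. Exactly one of these holds. Positivity and negativity are witnessed by three points, so they persist under small changes of the base point and direction. We use the following consequence.

> (N) Suppose that $\nabla f$ is differentiable at $x$ with indefinite Hessian $H$. The chord through $x$ with direction $e$ is positive, negative or flat according as $\langle He,e\rangle$ is positive, negative or zero.

The first two cases are clear. In the third, $e$ is a limit of directions of each of the first two kinds, so its chord is neither positive nor negative.

*Step 2: a point with indefinite Hessian.* By Rademacher's theorem, the Hessian $H(x)$ exists almost everywhere. Let $E_+$ and $E_-$ be the sets where its quadratic form takes a positive value and a negative value, respectively. Both have positive measure, since otherwise mollification would show that $f$ is concave or convex.

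A nonzero quadratic form vanishes only on a null set. By Fubini's theorem, there are $x\in E_+$ and $y\in E_-$ such that, with $e=y-x$, both $\langle H(x)e,e\rangle$ and $\langle H(y)e,e\rangle$ are nonzero. They have the same sign by Step 1. Hence $H(x)$ or $H(y)$ is indefinite.

Translate that point to $0$ and subtract an affine function. We may then assume that $f(x)=q(x)+o(\|x\|^2)$ with $q$ indefinite. By (N) and convexity or concavity along chords through $0$,
$$\operatorname{sign}f(x)=\operatorname{sign}q(x)\qquad(x\in\Omega). \tag{13}$$

*Step 3: the plane, near $0$.* Let $n=2$, and choose linear coordinates with $q=x_1x_2$. For every $x$ near $0$, the chord through $x$ with direction $(1,\frac12)$ is positive, and the one with direction $(1,-\frac12)$ is negative. By connectedness, some chord through $x$ with direction $(1,\alpha)$, $|\alpha|<\frac12$, is flat. Call it *horizontal*. Likewise there is a flat *vertical* chord through $x$, with direction $(\alpha',1)$, $|\alpha'|<\frac12$. For small $\delta>0$, any horizontal and vertical chords through points within distance $\delta$ of $0$ meet in $\Omega$.

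Consider three horizontal chords: the one on the $x_1$-axis, and chords through $(0,\delta)$ and $(0,-\delta)$. By (13), the affine restriction of $f$ to either of the last two vanishes only at its base point. These two chords therefore miss the $x_1$-axis and lie on opposite sides of it. So the three chords are disjoint.

The graph of $f$ over these chords lies on three lines in $\mathbb R^3$. Some nonzero polynomial $\Psi(x,z)$ of degree at most two vanishes on all three lines, because this imposes nine linear conditions on ten coefficients. The graph over each vertical chord near $0$ is a straight segment meeting these lines in three distinct points, so $\Psi$ vanishes on it too. Thus $\Psi(x,f(x))=0$ near $0$.

Comparing terms of order at most two gives
$$\Psi(x,z)=z\big(\beta-\lambda(x)-\nu z\big)-\beta q(x)$$
for some numbers $\beta,\nu$ and a linear form $\lambda$. If $\beta=0$, then (13) and continuity give $\lambda+\nu f=0$ near $0$. This forces $\lambda=0$ and $\nu=0$, contradicting $\Psi\ne0$. We may therefore take $\beta=1$.

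*Step 4: the plane, globally.* The surface $Q=\{\Psi=0\}$ is an affine part of the nonsingular projective quadric $zz'=x_1x_2$, where $z'$ is the homogenization of $1-\lambda(x)-\nu z$. Exactly two lines of $Q$ pass through each of its points. These rulings are the coordinate curves of local charts on $Q$.

Let $G$ be the set of points of $\Omega$ near which $\Psi(x,f(x))$ vanishes identically. It is open and nonempty. Take $y\in\Omega\cap\overline G$. By continuity, $\Psi=0$ and $\nabla_x\Psi+\Psi_z\nabla f(y)=0$ at $(y,f(y))$. Since $Q$ is nonsingular, $\Psi_z\ne0$ there. Near this point, $Q$ is thus the graph of a smooth function $\psi$.

Differentiating $\Psi(x,\psi(x))=0$ twice shows that a direction is null for $\nabla^2\psi$ exactly when the corresponding tangent line lies in $Q$. There are exactly two such directions, so $\nabla^2\psi$ is indefinite.

Parametrize a neighborhood of $y$ by an open rectangle $I\times J$ whose coordinate curves are the projected rulings. Take it so small that $\Psi(x,f(x))=0$ is equivalent there to $f(x)=\psi(x)$. Then $f=\psi$ on some open subrectangle $I'\times J'$.

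If $f=\psi$ near a point, then by (N) both functions are affine along the two coordinate curves through that point. Hence they agree along both curves. It follows that $f=\psi$ on $I\times J'$, and then on $I\times J$. So $y\in G$. Since $\Omega$ is connected, $G=\Omega$.

*Step 5: any dimension.* Let $\Pi$ be a plane through $0$ on which $q$ is indefinite. By Steps 3 and 4, (12) holds on $\Pi\cap\Omega$ with some $\lambda_\Pi$ and $\nu_\Pi$. If $e\in\Pi$ and $q(e)\ne0$, then for small $s\neq0$,
$$1-\frac{q(se)}{f(se)}=s\lambda_\Pi(e)+\nu_\Pi f(se).$$
The functions $s$ and $f(se)$ are linearly independent. So $\lambda_\Pi(e)$ and $\nu_\Pi$ depend only on $e$, and we write them as $\lambda(e)$ and $\nu(e)$. This defines them on all of $\{q\ne0\}$, and $\lambda$ is homogeneous.

Any $u,e$ with $q(u)>0>q(e)$ span such a plane. Hence $\nu$ is constant, and for such pairs
$$\lambda(u+se)=\lambda(u)+s\lambda(e)\quad\text{whenever }q(u+se)\ne0. \tag{14}$$

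Let $C$ be a nonempty open convex cone on which $q>0$. Take $u,u'\in C$ and $e$ with $q(e)<0$. For large $s$, both $q(u'+se)$ and $q(u+u'+se)$ are negative, so (14) gives
$$\lambda(u+u')+s\lambda(e)=\lambda(u+u'+se)=\lambda(u)+\lambda(u'+se)=\lambda(u)+\lambda(u')+s\lambda(e).$$
Thus $\lambda$ agrees on $C$ with a linear form $\lambda_0$. Applying (14) with $u\in C$ and small $s$ shows that $\lambda=\lambda_0$ on $\{q<0\}$. Applying it with large $s$ then shows the same on $\{q>0\}$. This proves (12) where $q\ne0$. Where $q=0$, it follows from (13). ∎

To use this structure we need the Kurdyka–Łojasiewicz argument of [3] for inexact steps. The auxiliary function $F(y)+s^2$ below follows the idea of [4].

**Lemma 5.1** Suppose that Assumption 1 holds, $F$ is semialgebraic, $\{x^k\}$ is bounded, and (10) holds. Then $\sum_k\|d^k\|<\infty$.

*Proof* By (3), (4) and (A2), there is a constant $B$ such that, for all $y$ and $k$,
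$$F(y)\ge F(x^{k+1})-B\|d^k\|^2-L_f\|y-x^{k+1}\|^2. \tag{15}$$
Let $X$ be the compact set of cluster points, and let $\bar F=\lim F(x^k)$. Since $d^k\to0$, inequality (15) and lower semicontinuity give $F=\bar F$ on $X$.

Let $y^k$ minimize $F+2L_f\|\cdot-x^{k+1}\|^2$, and put $s_k=(F(x^{k+1})-F(y^k))^{1/2}$. Minimality and (15) give
$$L_f\|y^k-x^{k+1}\|^2\le B\|d^k\|^2,\qquad s_k^2\le2B\|d^k\|^2.$$
The semialgebraic function $\Phi(y,s)=F(y)+s^2$ satisfies $\Phi(y^k,s_k)=F(x^{k+1})$. At $(y^k,s_k)$ it has the subgradient $(4L_f(x^{k+1}-y^k),2s_k)$, whose norm is $O(\|d^k\|)$.

Put $\Delta_k=F(x^{k+1})-\bar F$, which is positive for large $k$ by (10). Apply Lemma 2.2 on $X\times\{0\}$. By concavity of $\varphi$ and (10), there is $c'>0$ such that, for large $k$,
$$\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge\varphi'(\Delta_k)(\Delta_k-\Delta_{k+1})\ge c'\frac{\|d^{k+1}\|^2}{\|d^k\|}.$$
Hence $2\|d^{k+1}\|\le\|d^k\|+(\varphi(\Delta_k)-\varphi(\Delta_{k+1}))/c'$. Summing proves the claim. ∎

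**Theorem 5.2** Let Assumptions 1 and 2 hold. Suppose that $f$ is not concave on $\operatorname{dom}g$, that $g$ is semialgebraic, and that $\{x^k\}$ is bounded. Then $\{x^k\}$ converges to a stationary point, and there are $i_K\in[K,2K)$ with
$$\|w^{i_K}\|=o(1/K),\qquad\varepsilon_{i_K}=o(1/K^2).$$
If $f$ is convex on $\operatorname{dom}g$, the same holds without semialgebraicity or boundedness.

*Proof* Suppose first that $f$ is neither convex nor concave, so that (12) holds. We claim that $f$ is semialgebraic on the semialgebraic set $\operatorname{dom}g$.

If $\nu=0$, then $\tilde f=q/(1-\lambda)$ on a dense semialgebraic subset of $\operatorname{dom}g-\bar x$, and the claim follows by continuity. If $\nu\neq0$, then
$$\tilde f=\frac{1-\lambda\pm\sqrt{(1-\lambda)^2-4\nu q}}{2\nu}.$$
The sign is constant on each connected component of the part of the domain where the discriminant is positive. These components are semialgebraic and finite in number, which proves the claim.

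So $F$ is semialgebraic. Since $\mu=0$, Theorem 4.1(iii) and Lemma 5.1 give $\sum_k\|d^k\|<\infty$. The sequence therefore converges, and $\min_{K\le i<2K}r_i=o(1/K)$.

Now let $f$ be convex, so that $\rho=\mu=0$. Take a minimizer $z$ of $F$ in (6). For regular $k$, (1) and convexity give
$$0\le F(x^{k+1})-F(z)\le\langle d^k,z-x^k\rangle/t_k.$$
Hence $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\|d^k\|^2$. By Theorem 4.1 and Lemma 2.1, the sequence converges, as in [8, Theorem 5.1].

The diameter $D_K$ of $\{x^k:k\ge K\}$ therefore tends to zero. For $K$ in the last phase, apply Lemma 4.4 with $\eta=9D_K/(at_{\min}K)$. Fewer than $K$ indices $k\ge K$ have $r_k>\eta$, so again $\min_{K\le i<2K}r_i=o(1/K)$.

In both cases, Theorem 4.1(ii), (3) and (4) finish the proof. ∎

**Remark 5.1** (i) Concave functions have no comparable structure. For any $\phi$ with $L$-Lipschitz gradient, take $f=\phi-\frac L2\|\cdot\|^2$ and $g=\frac L2\|\cdot\|^2$. Then $f$ is concave, and an exact step is a gradient step on $\phi$ with stepsize $t_k/(1+Lt_k)$.

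(ii) By Theorem 4.1(iii) and Lemma 5.1, the conclusion of Theorem 5.2 also holds for Algorithm 3.1 without Assumption 2, provided that $f$ is $C^2$, $F$ is semialgebraic and the iterates are bounded.

## 6 Examples

The first example shows that Assumption 2 cannot be deleted from [8, Theorem 4.1] without changing the algorithm.

**Example 6.1** Let $z_j$, with indices modulo $16$, be the vertices of a regular $16$-gon in $\mathbb R^2$ with unit sides. Put $u_j=z_{j+1}-z_j$. Take $g=0$ and a smooth compactly supported $f$ with $\nabla f=-u_j$ on the closed ball $B_j$ of radius $\frac14$ about $z_j$. Assumption 1 holds. Run the original NIPG$\ell$ with exact steps, $x^0=z_0$, $t_0=1$, $c_0=\frac12$ and $\Gamma\le0.04$.

Suppose that $x^j\in B_j$ for $j\le k$, and that no contraction occurs before iteration $k$. Then $1=t_0\le\dots\le t_k\le e^{0.04}$, and
$$\|x^{k+1}-z_{k+1}\|=\Big\|\sum_{i=1}^k(t_i-t_{i-1})(z_{k+1}-z_i)\Big\|\le\frac{e^{0.04}-1}{\sin(\pi/16)}<\frac14.$$
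So $x^{k+1}\in B_{k+1}$. Moreover, $A_\ell(x^k,x^{k+1})/\|d^k\|^2\le2\sin(\pi/16)/t_k<c_0/t_k$, so iteration $k$ is not a contraction. By induction the sequence is bounded, and $\|\nabla f\|=1$ at every iterate and every cluster point.

The second example shows that the exception $\|x^k\|\to\infty$ in Theorem 4.1(i) is unavoidable, even for coercive $F$.

**Example 6.2** Let $\mathbb E=\mathbb R$ and $g=0$. Consider any deterministic rule that chooses $t_k$ from the derivatives at $x^0,\dots,x^k$ and takes exact steps. Suppose that it keeps $t_k$ in a fixed interval $[c,c']\subset(0,\infty)$ for all convex $f$ that have a minimizer and a $1$-Lipschitz derivative. Both NIPG$\ell$ and Algorithm 3.1 have this property.

Answer every query with $-1$. Each finite part of these data is consistent with such a convex function. Hence $t_k\in[c,c']$ for all $k$, and $x^{k+1}=x^k+t_k\to\infty$. Now define
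$$f'(x)=x-x^0-1\quad(x\le x^0),\qquad f'(x)=1-2\cos\frac{2\pi(x-x^k)}{t_k}\quad(x^k\le x\le x^{k+1}).$$
This derivative is Lipschitz, and $f$ is coercive because $f(x^{k+1})-f(x^k)=t_k$. On this $f$ the rule generates the same sequence, and $|f'(x^k)|=1$ for all $k$.

## 7 Conclusions

A single polygon test removes the Quacavex assumption from the inexact adaptive method of [8], without function values or additional gradients. Cluster points are always stationary, the rate $o(1/\sqrt K)$ holds unless the iterates escape to infinity, and bounded iterates obey the explicit bound (11). The Quacavex class itself consists only of convex functions, concave functions and pieces of quadrics. This gives convergence and the rate $o(1/K)$ for the original method when $f$ is not concave, $g$ is semialgebraic and the iterates are bounded.

Our bounds count outer iterations only, and we have not tested the method numerically. We leave open whether the polygon test can be combined with acceleration to improve the factor $L_f\rho$ in (11).
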